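\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Achievable flight velocities over signed digraphs, and a sharp macro-vertex threshold for rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which networks allow $N$ double integrators to agree on a prescribed velocity through the choice of constant, possibly negative, edge weights alone. A digraph is said to steer in $\R^d$ if each target velocity is achievable from almost all initial velocities. For $N\ge3$, we prove that every strongly connected digraph steers in the plane, except the directed cycle. For $N\ge4$, every strongly connected digraph with at least $N+2$ edges steers in $\R^3$. For $d\ge2$ and $N\ge4d+3$, the sparsest strongly connected digraphs that steer in $\R^d$ have exactly $N+1$ edges. Ring digraphs built from two-way macro-vertices exhibit a threshold at size four. If all macro-vertices have size at least four, the ring steers in the largest possible dimension, $N-1$, however long it is. If all have size at most three and there are at least $26$ of them, it does not.
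\end{abstract}

\begin{IEEEkeywords}
Consensus, reachability, signed Laplacians, ring digraphs
\end{IEEEkeywords}

\section{INTRODUCTION}

A leaderless swarm of aerial vehicles under linear relative feedback settles at a weighted mean of its initial velocities. Positive edge weights confine this mean to a convex hull. Negative weights can move it outside, but they can also destroy stability. Which velocities remain achievable is therefore a question about the interaction digraph.

The question has been studied mainly for cyclic pursuit. Sinha and Ghose \cite{SG} found the points at which a directed cycle with heterogeneous gains can rendezvous. De, Sahoo and Wahi \cite{DSW} determined the initial configurations from which it reaches the whole plane, which in general it does not. Mukherjee and Ghose obtained global reachability by treating initial velocities as design variables \cite{MG13}, and gave conditions for it in a particular hierarchical topology \cite{MG16}. For arbitrary rooted digraphs, Chen, Belabbas and Ba\c{s}ar \cite{CBB} characterized the weighted means obtainable with nonnegative weights, and proposed negative weights as future work. The related problem of realizing an oblique projection by a sparse linear protocol is treated in \cite{BVCD}.

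Ring digraphs are directed cycles with some reverse edges added. Their unweighted spectra were analyzed in \cite{AC,PCSI}. Our starting point is the work of Dennisselvan, Kumar and Mukherjee \cite{DKM}, who steer a quadrotor formation over a ring with macro-vertices of size two by means of one signed gain. That gain moves the final velocity along a line, so for any other target they reset the initial velocity of an agent. They leave larger and non-identical macro-vertices open.

We leave the initial velocities untouched and allow every edge its own constant weight. Let $\sigma$ be the largest dimension in which each target is achievable from almost all initial velocities. For strongly connected digraphs on $N$ vertices, we prove the following.
\begin{enumerate}
\item For $d\le3$ and $N>d$, any $N+d-1$ edges give $\sigma\ge d$. This number is also necessary in the plane, and for ring digraphs in $\R^3$ (Theorems \ref{t:low} and \ref{t:ring}).
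\item If $b$ agents have two or more neighbors, then $\sigma>b/4$ (Theorem \ref{t:kappa}).
\item For $d\ge2$ and $N\ge4d+3$, the least number of edges compatible with $\sigma\ge d$ is $N+1$ (Theorem \ref{t:sparse}).
\item A ring whose two-way macro-vertices all have size at least four has $\sigma=N-1$, so it realizes almost every affine combination of the initial velocities. This fails for all rings of $26$ or more macro-vertices of size at most three (Theorems \ref{t:four} and \ref{t:three}).
\end{enumerate}
These are existence results for the double-integrator model. The weights depend on the data and may differ widely in size, and we do not bound the transients. We borrow the placement of eigenvalues at separated scales from Fisher and Fuller \cite{FF}, the aggregation of fast clusters from Simon and Ando \cite{SA}, and the perturbation of a nilpotent matrix from Drew et al.\ \cite{DJOD}.

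\par{Notation:} We write $\iota=\sqrt{-1}$, and $\one$ is a vector of ones. The open left and right half-planes are abbreviated LHP and RHP. A nonzero polynomial is Hurwitz if all its roots lie in the LHP.

\section{PRELIMINARIES}

Throughout, $\G$ is a strongly connected digraph on $N\ge2$ vertices, without loops or parallel edges. An edge $(i,j)$ means that agent $i$ senses its neighbor $j$. It carries a weight $a_{ij}\in\R$, and the Laplacian is given by $(\Lap x)_i=\sum_j a_{ij}(x_i-x_j)$.

\begin{definition}
A Laplacian is \emph{stable} if $\det(sI+\Lap)/s$ is Hurwitz. A nonzero vector $w$ is \emph{attainable} if $w^T\Lap=0$ for some stable Laplacian on $\G$. The closure in $\R^N$ of the set of attainable vectors is denoted by $\W(\G)$.
\end{definition}

Attainable vectors satisfy $\one^Tw\ne0$, because the zero eigenvalue is simple. Call one \emph{regular} if its entries, and the weights that produce it, are all nonzero. Regular vectors are dense in $\W(\G)$. Indeed, stability is an open condition, and the $w_i$ are proportional to the principal cofactors of $\Lap$, which are nonzero polynomials in the weights.

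\begin{definition}
A \emph{ring digraph} has vertex set $\mathbb Z_N$ with $N\ge3$, all the main edges $(i,i-1)$, and any proper subset of the reverse edges $(i,i+1)$. Its \emph{macro-vertices} are the maximal runs of vertices joined by reverse edges. A macro-vertex of size one is a \emph{singleton}.
\end{definition}

This includes the rings of \cite{PCSI,DKM}. A macro-vertex of \cite{PCSI} with missing reverse edges counts here as several macro-vertices.

It is convenient to fix $w$ first and then choose the weights. If $w$ has no zero entry, then $w^T\Lap=0$ holds exactly when the flows $f_{ij}=w_ia_{ij}$ form a circulation. Suppose that the total flow $f_i$ out of each vertex is nonzero, and put $\tau_i=w_i/f_i$. If all directed cycles $C$ share a vertex, then multiplying row $i$ by $\tau_i$ and expanding gives
\begin{equation}\label{e:cycles}
\det(sI+\Lap)\propto\prod_i(1+\tau_is)-\sum_C\ \prod_{(i,j)\in C}\frac{f_{ij}}{f_i}\ \prod_{i\notin C}(1+\tau_is).
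\end{equation}

\begin{lemma}\label{l:scale}
Let $F_\eps$ be polynomials of degree at most $D+k$, each divisible by $s^\nu$. Suppose that, as $\eps\downarrow0$,
\[
F_\eps(s)\to s^\nu H(s),\qquad \eps^DF_\eps(\zeta/\eps)\to\zeta^DK(\zeta),
\]
where $H$ and $K$ are Hurwitz of degrees $D-\nu$ and $k$. Then $F_\eps/s^\nu$ is Hurwitz for small $\eps$.
\end{lemma}
\begin{proof}
Of its roots, $D-\nu$ tend to those of $H$. The other $k$, multiplied by $\eps$, tend to those of $K$.
\end{proof}

\section{PROBLEM FORMULATION}

We use the translational model and control law of \cite{DKM},
\begin{equation}\label{e:model}
\dot p_i=v_i,\qquad \dot v_i=-\sum_j a_{ij}\big[\alpha(p_i-p_j)+\beta(v_i-v_j)\big].
\end{equation}
Here $\alpha,\beta>0$ are fixed, and $p_i\in\R^d$ is the position of agent $i$ minus its offset in the desired formation. Consensus is reached from all initial states if and only if $\Lap$ is stable and
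\begin{equation}\label{e:yu}
\frac{\beta^2}{\alpha}>\frac{(\im\mu)^2}{|\mu|^2\re\mu}
\end{equation}
for each nonzero eigenvalue $\mu$ of $\Lap$ \cite{YCC}. This is the Hurwitz test for $s^2+\mu(\beta s+\alpha)$, so it holds for signed weights too. Every stable $\Lap$ satisfies \eqref{e:yu} after multiplication by a large constant, which does not change $w$.

Since $\sum_iw_iv_i$ is conserved, a final velocity $v_f$ is \emph{achievable} exactly when
\begin{equation}\label{e:ach}
\sum_i w_i\,(v_i(0)-v_f)=0\quad\text{for some attainable }w.
\end{equation}

\begin{definition}
The digraph $\G$ \emph{steers in $\R^d$} if each $v_f\in\R^d$ is achievable from Lebesgue-almost all initial velocities. The largest such $d$ is the \emph{steering dimension} $\sigma(\G)$.
\end{definition}

Clearly $\sigma\le N-1$. Dimensions above three arise, for example, when one set of weights must serve several maneuvers.

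\begin{problem}
Determine which digraphs, and in particular which ring digraphs, steer in $\R^d$, and how few edges are needed.
\end{problem}

\section{MAIN RESULTS}

We treat arbitrary digraphs first and ring digraphs afterwards.

\subsection{A criterion for steering}

\begin{lemma}\label{l:crit}
The digraph $\G$ steers in $\R^d$ if and only if every real $d\times N$ matrix annihilates a nonzero element of $\W(\G)$. In particular, $\sigma\ge d$ if $\W(\G)$ contains a subspace of dimension $d+1$, and $\sigma=N-1$ if and only if $\W(\G)=\R^N$. If $\G$ does not steer in $\R^d$, then each target is unachievable from a nonempty open set of initial velocities.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the set of $d\times N$ matrices that annihilate an attainable vector. By \eqref{e:ach}, steering means that $\mathcal S$ has full measure. The set $\mathcal S$ is semialgebraic by the Tarski--Seidenberg theorem, so it has full measure exactly when it is dense.

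If $V$ is in the closure of $\mathcal S$, compactness gives a unit vector of $\W(\G)$ in $\ker V$. Conversely, if attainable unit vectors $w^k$ tend to an element of $\ker V$, then the matrices $V-Vw^k(w^k)^T$ lie in $\mathcal S$ and tend to $V$.
\end{proof}

\begin{rmk}
If $\sigma\ge d+1$, then from almost all initial velocities in $\R^d$ \emph{every} target is achievable. To see this, note that for almost every matrix $V$ of initial velocities in $\R^{d+1}$, the unachievable targets lie in the zero set of a nonzero polynomial. For almost every linear map $P:\R^{d+1}\to\R^d$, its leading form does not vanish on $\ker P$, so every fiber of $P$ contains an achievable target. Thus all targets are achievable from $PV$, and Fubini's theorem gives the claim.
\end{rmk}

\subsection{Steering over arbitrary digraphs}

Call a set of at least two vertices a \emph{cluster} if it induces a strongly connected subdigraph. Let $\kappa(\G)$ be the largest size of a family of clusters in which any two are disjoint or nested. We write $\G[S]$ for the subdigraph induced by $S$, and $\G/S$ for the digraph obtained by contracting $S$ to one vertex.

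\begin{lemma}\label{l:contract}
Let $S$ be a cluster other than the whole vertex set. Let $X\subseteq\W(\G[S])$ and $Y\subseteq\W(\G/S)$ be subspaces, with $\one^Tx\ne0$ for some $x\in X$. Then $\W(\G)$ contains the subspace
\[
\{(x,y):x\in X,\ (\one^Tx,y)\in Y\},
\]
whose dimension is $\dim X+\dim Y-1$.
\end{lemma}
\begin{proof}
Approximate $(\one^Tx,y)$ by a regular attainable vector $(c,y')$. Move $x$ slightly within $X$ so that its sum is $c$, approximate it by a regular attainable vector, and rescale that vector to have sum $c$. Since $\W(\G)$ is closed, we may therefore assume that $x$ and $(\one^Tx,y)$ are regular and attained by stable Laplacians $\Lap_S$ and $\Lap'$.

Put $\pi=x/\one^Tx$. Let $J$ be the matrix that copies the value of the contracted vertex to all of $S$, and let $\Pi$ replace the values on $S$ by their $\pi$-weighted sum. Represent each edge of $\G/S$ by one edge of $\G$. Give it the same weight, divided by $\pi_i$ if it starts at $i\in S$. The resulting Laplacian $\Lap_0$ satisfies $\Pi\Lap_0J=\Lap'$.

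Extend $\Lap_S$ by zeros. In the splitting $\R^N=\operatorname{range}J\oplus\ker\Pi$,
\[
\Lap_0+\eps^{-1}\Lap_S=\begin{bmatrix}\Lap'&O(1)\\O(1)&\eps^{-1}K+O(1)\end{bmatrix},
\]
where $K$ has its spectrum in the RHP. By a Schur complement, the bounded eigenvalues tend to those of $\Lap'$, and the others are asymptotic to those of $K/\eps$. So this Laplacian is stable for small $\eps$. Any limit of its unit left null vectors annihilates both $\Lap_S$ and $\Lap_0J$. It therefore has the form $u^T\Pi$ with $u^T\Lap'=0$, and is a multiple of $(x,y)$.
\end{proof}

\begin{theo}\label{t:kappa}
Let $\G$ be strongly connected, and let $b$ be the number of agents with at least two neighbors. Then $\sigma(\G)\ge\kappa(\G)>b/4$.
\end{theo}
\begin{proof}
\textit{Step 1: $\W(\G)$ contains all vectors supported on the ends of an edge $(i,j)$.} Take a directed cycle through the edge. Let each vertex off the cycle follow, with weight one, the next vertex on a shortest path to the cycle. These vertices add stable eigenvalues and have zero entries in $w$.

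Let $w_i$, $w_j$ and $w_i+w_j$ be nonzero. Send a flow $f$ around the cycle with $fw_iw_j(w_i+w_j)>0$, and put $\tau_k=\eps$ at its other vertices. The nonzero root of $(1+w_is/f)(1+w_js/f)-1$ is negative. So \eqref{e:cycles} and Lemma \ref{l:scale} give stability for small $\eps$, and the other entries $\eps f$ tend to zero.

\textit{Step 2: $\sigma\ge\kappa$.} Consider a family of $k$ disjoint or nested clusters that includes the whole vertex set. We claim that $\W(\G)$ contains a subspace of dimension $k+1$. Step 1 is the case $k=1$. For $k>1$, contract a minimal member $S$. The remaining members form such a family in $\G/S$. Apply Lemma \ref{l:contract}, with $X$ from Step 1 and $Y$ from the induction hypothesis. Lemma \ref{l:crit} now gives $\sigma\ge\kappa$.

\textit{Step 3: $b<4\kappa$.} Reverse all edges, which preserves $\kappa$, so that $b$ counts vertices of in-degree at least two. Take a depth-first search tree, and let $b_1$ vertices receive a back edge. For each such vertex $v$, take its strong component in the subdigraph induced by $v$ and its descendants. These components are distinct clusters, and any two are disjoint or nested. Hence $b_1\le\kappa$.

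Deleting the back edges leaves an acyclic digraph whose only source is the root. Let $b_2$ of its vertices have in-degree at least two, so that $b\le b_1+b_2$. Let $U$ be the set of in-neighbors of its vertices of in-degree one. Then $|U|\le N-1-b_2$.

For each of the $b_2$ vertices, choose two in-neighbors, and join them if neither is in $U$. This gives an undirected graph on the complement of $U$, with more than $b_2$ vertices and at most $b_2$ edges. By Tur\'an's theorem it has an independent set $I$ with $|I|>b_2/3$. Every non-root vertex can choose a parent outside $I$, so there is a spanning out-tree in which all elements of $I$ are leaves.

Finally, grow a set from the root. At each step, pick an outside vertex with an edge into the set, and add the tree path leading to that vertex. Each step yields a larger cluster and adds at most one leaf. Thus $\kappa\ge|I|>b_2/3$, and $b<4\kappa$.
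\end{proof}

\begin{theo}\label{t:low}
Let $d\le3$ and $N\ge d+1$. Every strongly connected digraph with at least $N+d-1$ edges steers in $\R^d$. For $N\ge3$, a strongly connected digraph steers in the plane if and only if it is not a directed cycle.
\end{theo}
\begin{proof}
The case $d=1$ follows from $\kappa\ge1$. A shortest directed cycle $C$ has no chord. So if $\G$ is not a cycle, then $C$ is a proper cluster and $\kappa\ge2$. The failure of the cycle is known \cite{SG,DSW}, and also follows from Theorem \ref{t:ring} below.

Let $d=3$. By Theorem \ref{t:kappa} we may assume that $\kappa=2$. Then $\G/C$ is a cycle, since otherwise it would supply a third cluster. So the vertices outside $C$ induce a path $Z$, and every edge between $C$ and $Z$ enters the first vertex of $Z$ or leaves its last vertex. There are at least three such edges.

Suppose that two of them enter $Z$. Follow $C$ from a vertex that receives an edge from $Z$. Let $X$ be the segment ending at the first vertex with an edge to $Z$, and let $Y$ be the next segment, ending at the second such vertex. Both $X\cup Z$ and $X\cup Y\cup Z$ are clusters, so the latter contains all vertices. Thus $\G$ is spanned by three paths and the five last-to-first edges
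\[
X\to Y,\quad X\to Z,\quad Y\to X,\quad Y\to Z,\quad Z\to X.
\]
Reversing all edges preserves this pattern, with $Y$ and $Z$ exchanged. Hence the same conclusion holds if two edges leave $Z$.

Send nonzero flows $f_X,f_Y,f_Z$ along the paths. The five edges then carry $f_Y$, $f_X-f_Y$, $f_X-f_Z$, $f_Y+f_Z-f_X$ and $f_Z$. Write
\[
P_X=\prod_{i\in X}(1+w_is/f_X)=1+s\,p_X(s)/f_X,
\]
and similarly for $Y$ and $Z$. By \eqref{e:cycles}, $\det(sI+\Lap)/s$ is proportional to
\[
H=p_XP_YP_Z+p_Y+p_Z+\frac{f_X}{f_Yf_Z}\,s\,p_Yp_Z .
\]

First let $N=4$. Let $w$ have nonzero entries and sum one, and let $x,y,z$ be its sums over the three paths. One path has two vertices; let $c$ be the product of their entries.

\textit{Case 1: $|X|=2$.} Take $f_X=c$, $f_Y=y/\eps$ and $f_Z=z/\eps$. Then
\[
H=(x+s)(1+\eps s)^2+y+z+c\eps^2s.
\]

\textit{Case 2: $|Y|=2$.} Take $f_Y=c$, $f_Z=xz/(c\eps^2)$ and $f_X=(c\eps-x)f_Z/z$. Then
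\[
H=1+s+c\eps^2s+s(y+s)(\eps+\eps^2s).
\]
The case $|Z|=2$ is the same, since $H$ is symmetric in $Y$ and $Z$.

In both cases $H\to1+s$, and Lemma \ref{l:scale} applies with $K=(1+\zeta)^2$ and $K=1+\zeta+\zeta^2$, respectively. So $w$ is attainable.

For $N>4$, select four vertices that meet all three paths, keep the flows just found, and put $\tau_i=\eps'$ at the other vertices. Lemma \ref{l:scale} applies to \eqref{e:cycles} as $\eps'\downarrow0$, with $K\propto(1+\zeta)^{N-4}$. Hence $\W(\G)$ contains a subspace of dimension four.
\end{proof}

\subsection{The least number of edges}

Theorem \ref{t:low} suggests that each further dimension costs an edge. This is false, because two parallel paths with nearly opposite flows can act as a controller of high order.

\begin{theo}\label{t:sparse}
Let $d\ge2$ and $N\ge4d+3$. The least number of edges in a strongly connected digraph on $N$ vertices that steers in $\R^d$ is $N+1$.
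\end{theo}
\begin{proof}
The only such digraph with $N$ edges would be the cycle, which fails. For the construction, take paths $T_1,T_2$ with $\ell=2d+1$ vertices each, and a path $T_0$ on the remaining vertices. Join the end of $T_0$ to the starts of $T_1$ and $T_2$, and join their ends to the start of $T_0$. This uses $N+1$ edges.

Send the flows $1$, $M+1$ and $-M$ along $T_0$, $T_1$ and $T_2$. With $P_j=\prod_{i\in T_j}(1+\tau_is)$, the right side of \eqref{e:cycles} is
\begin{equation}\label{e:theta}
P_0P_1P_2-(M+1)P_2+MP_1 .
\end{equation}
Let $x\in\R^{d+1}$ have distinct nonzero entries, and define
\[
A=\prod_{i=1}^{d+1}(1+x_is),\qquad B=\prod_{i=1}^d(1+i\eps s),\qquad
q=AB-A^2+c\,s(1+s)^{\ell},
\]
where $c=\prod_ix_i^2$. Then $q(0)=0$ and $\deg q\le\ell$. Choose
\[
P_0=(1+\eps s)^{|T_0|},\qquad P_2=AB,\qquad P_1=AB+q/M.
\]
For small $\eps$, the polynomial $AB$ has $\ell$ simple real roots. So does $P_1$ for large $M$, and hence these choices come from real numbers $\tau_i$.

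As $M\to\infty$, the polynomial \eqref{e:theta} tends to
\[
A^2(P_0B^2-1)+c\,s(1+s)^\ell,
\]
which also has degree $N$. By Lemma \ref{l:scale} with $D=\ell+1$, this is $s$ times a Hurwitz polynomial for small $\eps$. The Laplacian is therefore stable for small $\eps$ and then large $M$.

Since $w_i=f_i\tau_i$, letting $M\to\infty$ and then $\eps\to0$ sends $w/M$ to the vector that equals $(x,0)$ on $T_1$, $(-x,0)$ on $T_2$, and zero on $T_0$. So $\W(\G)$ contains a subspace of dimension $d+1$.
\end{proof}

\subsection{Achievable velocities over ring digraphs}

Consider a ring with $m$ macro-vertices, a vector $w$ with nonzero entries, and a circulation that is nonzero on the main edges. The net flow $f\ne0$ in the main direction is the same at every position. Let $W_j$ be the sum of $w$ over macro-vertex $j$, whose size is $n_j$.

Let $\Lap_j$ be the tridiagonal block of $\Lap$ on that macro-vertex. Let $Q_j(s)$ be $\det(sI+\Lap_j)$ divided by the product of the main weights in its rows. The only directed cycles are the main cycle and the two-cycles. As in the unweighted case \cite{AC,PCSI}, this gives
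\begin{equation}\label{e:ring}
\det(sI+\Lap)\propto F(s)-1,\qquad F=Q_1\cdots Q_m .
\end{equation}

To compute one factor $Q$, number its vertices $1,\dots,n$, and call the preceding vertex $0$. Write the flow on $(i+1,i)$ as $f/\gamma_i$, so that the flow on $(i,i+1)$ is $f/\gamma_i-f$. The numbers $\gamma_1,\dots,\gamma_{n-1}$ are free nonzero parameters. By Cramer's rule, $Q=x_0$ when $x_n=1$ and rows $1,\dots,n$ of $(sI+\Lap)x$ vanish.

Put $\Phi_i=x_i+(x_{i-1}-x_i)/\gamma_{i-1}$, with $\gamma_0=1$. Those rows become
\begin{equation}\label{e:rec}
\begin{gathered}
\Phi_i=\Phi_{i+1}+(s/f)w_ix_i,\qquad x_i=(1-\gamma_i)x_{i+1}+\gamma_i\Phi_{i+1}\quad(i<n),\\
x_n=\Phi_{n+1}=1,\qquad Q=\Phi_1 .
\end{gathered}
\end{equation}
In particular,
\begin{equation}\label{e:Q}
\deg Q_j=n_j,\qquad Q_j(0)=1,\qquad Q_j'(0)=W_j/f=-\sum_{Q_j(s)=0}1/s .
\end{equation}

\begin{lemma}\label{l:roots}
Let $F$ be a real polynomial of degree $N$ with $F(0)=1$ and $(F-1)/s$ Hurwitz.
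\begin{enumerate}
\item[(i)] If $F'(0)>0$, then $F$ has no positive root, and it has at most $(N+1)/4$ conjugate pairs of roots in the RHP.
\item[(ii)] If $F'(0)<0$, then $F$ has exactly one positive root $s_0$. It is simple, no root has smaller modulus, and $1/s_0\ge|F'(0)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The polynomial $G=F-1$ has nonnegative coefficients, and $\re(G'/G)>0$ in the RHP. So the roots of $F$ there are simple. Integrating along segments shows that $\log G$ is injective there (the Noshiro--Warschawski argument). Also $|\im\log G|<N\pi/2$. At a root of $F$, the value of $\log G$ is an odd multiple of $\iota\pi$. So $\nu$ pairs require $2\nu-1<N/2$, that is, $4\nu\le N+1$.

(ii) The polynomial $G=1-F$ has nonnegative coefficients. It is strictly increasing on $[0,\infty)$, and satisfies $|G(s)|\le G(|s|)$ and $1=G(s_0)\ge G'(0)s_0$.
\end{proof}

\begin{theo}\label{t:ring}
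Let a ring digraph have $r$ reverse edges and $T$ vertices that are not singletons. Then
\[
\min\{r+1,N-1\}\le\sigma\le\max\{T,1\}.
\]
In particular, for $d\le3$ and $N\ge d+1$, it steers in $\R^d$ if and only if $r\ge d-1$.
\end{theo}
\begin{proof}
The initial segments of the macro-vertices provide $r$ disjoint or nested clusters. The whole ring is one more, unless $r=N-1$. So Theorem \ref{t:kappa} gives the lower bound.

For the upper bound we may assume that there are singletons. Let $y_1,\dots,y_p$ be their entries in $w$. We claim that each $w\in\W(\G)$ satisfies, up to sign, one of the following:
\begin{enumerate}
\item[(a)] all $y_i\ge0$;
\item[(b)] one entry $y_k$ is negative, $0\le y_i\le|y_k|$ for $i\ne k$, and $|W_j|\le N|y_k|$ for all $j$.
\end{enumerate}
The union of these conditions is closed, so it suffices to treat regular attainable $w$, with the sign chosen to make $f>0$. A singleton contributes the factor $1+y_is/f$. If $y_k<0$, Lemma \ref{l:roots} shows that $f/|y_k|$ is the only positive root of $F$, is simple, and has least modulus. Together with \eqref{e:Q}, this gives (b).

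Now impose $T-1$ linear equations that make $w$ vanish outside the singletons, except for one entry $w_0$. If $T=0$, impose none and put $w_0=0$. For a fixed $M>N^2+2N$, add the two equations
\[
\sum_iM^iy_i=0,\qquad w_0+\sum_i iM^iy_i=0 .
\]
In case (a) they force $w=0$. In case (b), scale so that $y_k=-1$. Then $|w_0|\le N$ and $\sum_{i>k}M^iy_i\ge M^k-NM^{k-1}$. Hence
\[
-w_0=\sum_i(i-k)M^iy_i\ge M^{k-1}(M-N-N^2)>N,
\]
a contradiction. We have used $\max\{T,1\}+1$ equations, so Lemma \ref{l:crit} gives the upper bound. The last assertion follows because $r=0$ gives $T=0$, and $r=1$ gives $T=2$.
\end{proof}

\subsection{Macro-vertices of size at least four}

The idea is to make $|f|$ so large that the coefficients $W_j/f$ no longer matter. This calls for factors with no linear term whose product is stable apart from a double root at zero.

\begin{lemma}\label{l:base}
For every $q\ge1$ there are real polynomials $Q_1^0,\dots,Q_q^0$ of degrees $3,4,\dots,4$, each of the form $1+O(s^2)$, such that $1-\prod_jQ_j^0=s^2H_0$ with $H_0$ Hurwitz and $H_0(0)>0$.
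\end{lemma}
\begin{proof}
Start with $Q_1^0=1-s^2-s^3$. Let $F$ be the product constructed so far. Its leading term is $-cs^D$, where $c>0$ and $D\equiv3\pmod4$.

Consider $1-F(s)(1+s^2/\omega^2)$ as $\omega\to\infty$. It has a double root at zero, and $D-2$ roots tend to those of $H_0$. The last two roots are $\omega\zeta$ and its conjugate, where $\zeta\to\iota$. Since $F(\omega\zeta)=\iota c\omega^D(1+o(1))$,
\[
\zeta-\iota=\frac1{(\zeta+\iota)F(\omega\zeta)}=-\frac{1+o(1)}{2c\omega^D}.
\]
So these two roots lie in the LHP. Fix such a large $\omega$, and take as the next factor
\[
1+(s/\omega)^2(1+\eps s)^2 .
\]
By Lemma \ref{l:scale}, it has the required property for small $\eps$. The new product again has a negative leading coefficient and degree congruent to $3$ modulo $4$.
\end{proof}

\begin{lemma}\label{l:real}
Let $n\in\{3,4\}$, and let $Q^0=1+c_2s^2+\dots+c_ns^n$ be real with $c_n\ne0$. For almost all $w_1,\dots,w_n$, the parameters in \eqref{e:rec} can be chosen, depending on $f$, so that $Q\to Q^0$ as $|f|\to\infty$.
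\end{lemma}
\begin{proof}
Put $\zeta=s/f$. The recursion begins with $x_{n-1}=1+\gamma_{n-1}w_n\zeta$. By linearity,
\begin{equation}\label{e:split}
Q=Q_*(\zeta)+\gamma_{n-1}w_n\zeta\sum_{k=1}^{n-1}b_k\zeta^k .
\end{equation}
Here $Q_*(0)=1$, and the sum is the output of \eqref{e:rec} started from $x_{n-1}=1$, $\Phi_n=0$. The $b_k$ and the coefficients of $Q_*$ are polynomials in $\gamma_1,\dots,\gamma_{n-2}$.

We first find nonzero values of these parameters at which $b_{n-1}\ne0$, while $(b_1,\dots,b_{n-2})$ vanishes with nonsingular Jacobian. Put $u=w_2+w_1(1-\gamma_1)$. For $n=3$ we have $b_1=u$ and $b_2=w_1w_2\gamma_1$, so we take $u=0$. For $n=4$,
\begin{align*}
b_1&=w_3+u(1-\gamma_2),\\
b_2&=u\gamma_2w_3+w_1\gamma_1\big(w_3+w_2(1-\gamma_2)\big),\\
b_3&=w_1w_2w_3\gamma_1\gamma_2 .
\end{align*}
For $u\ne0$, the equation $b_1=0$ has the simple solution $\gamma_2=1+w_3/u$. Along this curve,
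\[
b_2=w_3\Big(w_1+2w_2+w_3-\frac{w_2(w_1+w_2)}u\Big).
\]
For almost all $w$ this has a simple zero in $u$, at which
\[
\gamma_1=\frac{(w_1+w_2)(w_1+w_2+w_3)}{w_1(w_1+2w_2+w_3)},\qquad
\gamma_2=\frac{(w_2+w_3)(w_1+w_2+w_3)}{w_2(w_1+w_2)}
\]
are nonzero, as required.

For large $|f|$, the inverse function theorem gives nearby parameters with
\[
b_k/b_{n-1}=f^{k+1-n}c_{k+1}/c_n,\qquad 1\le k\le n-2 .
\]
Take $\gamma_{n-1}=c_nf^n/(w_nb_{n-1})$. The second term of \eqref{e:split} then equals $Q^0-1$, and the first tends to $1$.
\end{proof}

\begin{theo}\label{t:four}
If all macro-vertices of a ring digraph have size at least four, then $\sigma=N-1$. More generally, if no macro-vertex has size two or three, and $T\ge1$ vertices are not singletons, then $T-1\le\sigma\le T$.
\end{theo}
\begin{proof}
By Lemma \ref{l:crit} and Theorem \ref{t:ring}, it suffices to show that $\W(\G)$ contains all vectors that vanish on the singletons. By Lemma \ref{l:contract} with $X=\R^2$, this property passes from $\G/S$ to $\G$ when $S$ is a two-cycle. We may therefore shrink the non-singleton macro-vertices to sizes $3,4,\dots,4$.

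Choose generic entries on them, with sum one. By Lemmas \ref{l:base} and \ref{l:real}, the product $F$ of their factors can be made to satisfy $(1-F)/s\to sH_0$ as $f\to-\infty$, without loss of degree. All roots of $(1-F)/s$ but one tend to roots of $H_0$. The constant term is $-1/f$ by \eqref{e:Q}, so the remaining root is
\[
\frac{1+o(1)}{fH_0(0)}<0 .
\]
Fix such an $f$, and give each singleton the entry $\eps f$. This multiplies $F$ by a power of $1+\eps s$, which preserves stability for small $\eps$ by Lemma \ref{l:scale}. Let $\eps\to0$ and take the closure.
\end{proof}

\subsection{Macro-vertices of size at most three}

We now show that no choice of weights achieves the same for long rings with smaller macro-vertices. One sign of $f$ is excluded by Lemma \ref{l:roots}(i). The other requires the next lemma.

\begin{lemma}\label{l:obst}
Fix $m\ge6$ and degrees $n_1,\dots,n_m\in\{1,2,3\}$. There is $\delta>0$ with the following property. If real polynomials $Q_j$ of these degrees satisfy $Q_j(0)=1$ and
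\[
|Q_j'(0)+1|<\delta\quad(j\le6),\qquad |Q_j'(0)|<\delta\quad(j>6),
\]
then $(1-\prod_jQ_j)/s$ is not Hurwitz.
\end{lemma}
\begin{proof}
Suppose that there is a sequence of counterexamples with $\delta\to0$. Asymptotic notation refers to this sequence, and we pass to subsequences freely. Write $F=\prod_jQ_j$, $N=\deg F$ and $G=1-F$. After a small perturbation, $F$ has no root on the imaginary axis.

Since $G'(0)\to6$, the coefficients of $G$ are nonnegative. By Lemma \ref{l:roots}(ii), $F$ has a unique positive root $s_0$, which has least modulus and satisfies $1/s_0>5$. Call the factor containing it \emph{special}.

\textit{Step 1: counting roots.} For a root $s$ of $F$, put $z=1/s$. Call the root \emph{light} if $\re z\to0$, and \emph{heavy} if $\re z$ stays away from zero. We may assume that each root is of one of these kinds, stays in one half-plane, and is always real or always nonreal. Let $n_+$ and $n_-$ count the heavy roots in the RHP and the LHP.

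The numbers $z$ belonging to $Q_j$ have sum $-Q_j'(0)$. In a nonspecial factor the real ones are negative. Hence
\begin{equation}\label{e:nonreal}
\re z\ge-o(1)\quad\text{for every nonreal root of a nonspecial factor.}
\end{equation}
Moreover, such a factor either has only light roots, or has a heavy conjugate pair in the RHP and at most one other root. For $j\le6$ the second alternative holds. So there are at least five heavy pairs in the RHP. The special factor contributes at least $-1$ to $n_+-n_-$. Therefore $n_+-n_-\ge4$.

If the special factor has a nonreal pair, then $2\re z\le2-1/s_0\le-1/(2s_0)$ and $|z|\le1/s_0$. This pair therefore lies in the sector
\begin{equation}\label{e:sector}
\re s\le-|s|/4 .
\end{equation}

Let $\rho$ be the largest modulus of a heavy root in the RHP. Then $\rho=O(1)$. Let $\phi(\omega)$ be the continuous argument of $F(\iota\omega)=\prod(1-\iota\omega z)$ with $\phi(0)=0$, and let $\phi_h$ be the part due to the heavy roots. Those in the LHP contribute at most $n_-\pi/2$. At $\omega=C\rho$, those in the RHP contribute $-n_+\pi/2+O(1/C)$. So we can fix a constant $C>1$ such that
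\begin{equation}\label{e:phase}
\phi_h(\omega_0)\le-2\pi+\pi/8,\qquad \omega_0=C\rho .
\end{equation}
Put $g=G(\omega_0)$. Then $g\ge G(s_0)=1$.

\textit{Step 2: slow crossings of a line.} Use the variable $y=1/\omega\ge1/\omega_0$. Each root contributes $\arg(y-\iota z)$ to $\phi$, and this has derivative $\re z/|y-\iota z|^2$. Hence $d\phi_h/dy=O(1)$.

Choose $\eta\downarrow0$ with $|\re z|\le\eta$ for all light roots. Let $J$ consist of those $y$ within $\sqrt\eta$ of $1/\omega_0$, or of $-\im z$ for some light root. It is a union of at most $N+1$ intervals, of total length $O(\sqrt\eta)$. Outside $J$ we have $d\phi/dy=O(1)$, and $\phi-\phi_h$ is within $N\sqrt\eta$ of $\pi\mathbb Z$.

Call a point \emph{slow} if $|d\phi/dy|\le\eta^{-1/4}$. The values of $\phi$ at the slow points of $J$ form a set of measure $O(\eta^{1/4})$. So there is $\psi\in[\pi/4,3\pi/4]$ such that $\psi+\pi\mathbb Z$ avoids these values, avoids the critical values of $\phi$, and has distance more than $N\sqrt\eta$ from $\phi_h(J)$.

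A \emph{crossing} is a point of $(0,\omega_0]$ at which $\phi\in\psi+\pi\mathbb Z$. Its sign is that of $d\phi/d\omega$. The slow crossings are exactly the crossings outside $J$. Across each component of the complement of $J$, the integers $\lfloor(\phi-\psi)/\pi\rfloor$ and $\lfloor(\phi_h-\psi)/\pi\rfloor$ change by the same amount. The latter is constant on each component of $J$. By \eqref{e:phase}, the signed number of slow crossings is therefore
\begin{equation}\label{e:count}
\lfloor(\phi_h(\omega_0)-\psi)/\pi\rfloor+1\le-2 .
\end{equation}

\textit{Step 3: a point where the phase of $G$ moves slowly.} Write $e^{-\iota\psi}F(\iota\omega)=P(\omega)+\iota A(\omega)$. The crossings are the zeros of $A$. They are simple, and $d\phi/d\omega=A'/P$ at each of them. Since $A(0)<0$, they pair up as the ends of intervals $(\omega_1,\omega_2)$ on which $A>0$, with at most one left over.

Let $\theta(\omega)=\arg(-G(\iota\omega))$. It is increasing, because
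\begin{equation}\label{e:dtheta}
\theta'(\omega)=\sum_{G(\lambda)=0}\frac{|\re\lambda|}{|\iota\omega-\lambda|^2}.
\end{equation}
On each of the intervals, $e^{-\iota\psi}(F-1)=P-\cos\psi+\iota(A+\sin\psi)$ stays in the upper half-plane. At the two ends, $P=\cos\psi+\sin\psi\cot(\theta-\psi)$. Writing $\Delta$ for increments over the interval, we obtain
\[
P(\omega_1)-P(\omega_2)\ge\Delta\theta\,\sin\psi .
\]
Since $A'(\omega_1)>0>A'(\omega_2)$, one end $\hat\omega$ is a positive crossing with $|P(\hat\omega)|\ge\Delta\theta/3$. If this end were slow for every interval, the signed number of slow crossings would be at least $-1$. By \eqref{e:count}, we can fix an interval for which it is not slow.

On $[0,\omega_0]$ we have $|A''|\le G''(\omega_0)\le N^2g/\omega_0^2$. Rolle's theorem then gives
\[
\eta^{-1/4}<\frac{\hat\omega^2|A'(\hat\omega)|}{|P(\hat\omega)|}\le\frac{N^2g\,\Delta\omega}{|P(\hat\omega)|}.
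\]
So $|F(\iota\hat\omega)|=|P(\hat\omega)|$ and $\Delta\theta$ are both $o(g\,\Delta\omega)$, and hence $o(g\rho)$. By the mean value theorem, some $\omega_*$ in the interval satisfies
\begin{equation}\label{e:flat}
\rho\,\theta'(\omega_*)=o(g\rho).
\end{equation}
If $g\rho$ is bounded, then $G(\iota\hat\omega)=1+o(g\rho)$ also gives
\begin{equation}\label{e:realG}
G(-\iota\omega_*)/G(\iota\omega_*)=1+o(g\rho).
\end{equation}

\textit{Step 4: rescaling.} Put $\tilde G(s)=G(\rho s)$ and $\tilde F=1-\tilde G$. The coefficients of $\tilde G$ are nonnegative and $\tilde G(C)=g$. So we may assume that $\tilde G/g$ tends to a nonconstant polynomial $\Gamma$. It has nonnegative coefficients and no zero in the RHP. We may also assume that each of $g$ and $g\rho$ converges or tends to infinity.

We claim that, if $g\rho$ is bounded, then
\begin{equation}\label{e:even}
\tilde G(-s)/\tilde G(s)=1+o(g\rho)
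\end{equation}
uniformly on compact sets that contain no zero of $\Gamma$. Up to sign, this quotient is the product, over the roots $\lambda$ of $\tilde G$, of
\[
B_\lambda(s)=1+\frac{2\re\lambda}{s-\lambda}.
\]
At $s_*=\iota\omega_*/\rho$ each factor has modulus one. On the compact set, $|s_*-\lambda|=O(|s-\lambda|)$. Hence
\[
|B_\lambda(s)-B_\lambda(s_*)|=\frac{2|\re\lambda|\,|s-s_*|}{|s-\lambda|\,|s_*-\lambda|}=O\Big(\frac{|\re\lambda|}{|s_*-\lambda|^2}\Big).
\]
By \eqref{e:dtheta} and \eqref{e:flat}, these errors sum to $o(g\rho)$. Together with \eqref{e:realG}, this proves the claim.

Next we show that some heavy root in the RHP, divided by $\rho$, tends to a point $\iota\xi$ with $\xi$ real and nonzero. If $g\to\infty$, take one of modulus $\rho$. Its rescaled limit is a zero of $\Gamma$ of modulus one, and so lies on the imaginary axis.

If $g$ is bounded, then so is $g\rho$. By \eqref{e:even}, $\tilde F$ tends to an even polynomial $F_\infty$, with $F_\infty(0)=1$ and $F_\infty'<0$ on the positive axis. The rescaled heavy pairs in the RHP are bounded, so we may assume that they converge. They cannot tend to zero, and they cannot tend to a positive number, which would be a multiple root.

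Suppose that such a pair has a nonreal limit in the RHP. Its mirror image is a root of $F_\infty$ of the same multiplicity. By \eqref{e:nonreal} and $\rho=O(1)$, only the special pair can approach a nonreal point of the LHP. So at most one of our five or more pairs has a limit off the imaginary axis.

\textit{Step 5: a contradiction.} Take a small closed disc $\mathcal D$ centered at $\iota\xi$ that misses the real axis and the sector \eqref{e:sector}. Choose its boundary to avoid the zeros of $\Gamma$ and of $\lim\tilde F/g$. On $\partial\mathcal D$, the moduli of $\tilde F(\pm s)$ and $\tilde G(\pm s)$ are then comparable to $g$. For $U=\tilde F/\tilde G$ we have
\[
\frac{U(-s)}{U(s)}-1=\frac{1-\tilde G(-s)/\tilde G(s)}{\tilde G(-s)\,U(s)}=o(\rho)\quad\text{on }\partial\mathcal D .
\]
Indeed, if $g\rho$ is bounded this follows from \eqref{e:even}. If $g\rho\to\infty$, the expression is $O(1/g)=o(\rho)$.

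So the logarithm of $U(-s)/U(s)$ is single-valued and $o(\rho)$ on $\partial\mathcal D$. The disc is invariant under $s\mapsto-\bar s$. The residue theorem and integration by parts give
\[
2\sum_{\substack{s\in\mathcal D\\ \tilde F(s)=0}}\re s-2\sum_{\substack{s\in\mathcal D\\ \tilde G(s)=0}}\re s
=\frac1{2\pi\iota}\oint_{\partial\mathcal D}\log\frac{U(-s)}{U(s)}\,ds=o(\rho).
\]
The second sum is nonpositive, so the first is at most $o(\rho)$.

On the other hand, a root $s\in\mathcal D$ of $\tilde F$ has $\re s=\rho|s|^2\re z$, where $z=1/(\rho s)$. All these roots are nonreal and nonspecial, so they satisfy \eqref{e:nonreal}. One of them is heavy and lies in the RHP. The first sum is therefore at least a positive constant times $\rho$, which is a contradiction.
\end{proof}

\begin{theo}\label{t:three}
If a ring digraph has $m\ge26$ macro-vertices, all of size at most three, then $\sigma<N-1$.
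\end{theo}
\begin{proof}
Take $\delta\in(0,1)$ from Lemma \ref{l:obst}. Among the vectors with sum one, consider the nonempty open set on which
\[
|6W_j-1|<\delta\quad(j\le6),\qquad -\delta<6W_j<0\quad(j>6).
\]
If $\sigma=N-1$, this set contains a regular attainable vector. For it, $F'(0)=1/f$.

\textit{Case 1: $f>0$.} By \eqref{e:Q}, each $Q_j$ with $j>6$ has a root in the RHP. By Lemma \ref{l:roots}(i), these roots are nonreal, and $4(m-6)\le N+1\le3m+1$. This gives $m\le25$.

\textit{Case 2: $f<0$.} Multiply $\Lap$ by a positive constant so that $f=-1/6$. Then $Q_j'(0)=-6W_j$, and Lemma \ref{l:obst} contradicts stability.
\end{proof}

Theorems \ref{t:four} and \ref{t:three} together locate the threshold.

\begin{cor}
The rings made of $m$ macro-vertices of a common size $n$ satisfy $\sigma=N-1$ for every $m$ if and only if $n\ge4$.
\end{cor}

\section{NUMERICAL ILLUSTRATION}

For the ring of \cite{DKM}, there is an explicit design that needs no separation of scales. Choose nonzero numbers $c_1,\dots,c_m$, and set
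\[
a_{2j-1,2j-2}=1/c_j,\qquad a_{2j,2j-1}=c_j,\qquad a_{2j-1,2j}=2-c_j-1/c_j .
\]
Each block $\Lap_j$ has trace two and determinant one. By \eqref{e:ring}, $\det(sI+\Lap)=(s+1)^N-1$ for all choices of the $c_j$. The left null vector has entries $w_{2j-1}=c_j$ and $w_{2j}=2-c_j$, so
\[
v_f=\frac1N\sum_{j=1}^m\Big(2v_{2j}(0)+c_j\big(v_{2j-1}(0)-v_{2j}(0)\big)\Big).
\]

The six quadrotors simulated in \cite{DKM} have the horizontal initial velocities
\[
(9,4),\quad(15,8),\quad(18,-2),\quad(13,1),\quad(-8,-7),\quad(14,18).
\]
To reach $v_f=(20,30)$, that paper resets the first of these to $(59,132.5)$. The choice $(c_1,c_2,c_3)=(13/19,\,-182/19,\,-4)$ gives exactly $v_f=(20,30)$ in the model \eqref{e:model}, with no reset. Condition \eqref{e:yu} reads $\beta^2/\alpha>3/2$, which the values $\alpha=1$ and $\beta=5$ of \cite{DKM} satisfy.

\section{CONCLUSION}

Among strongly connected digraphs with at least three vertices, the directed cycle is the only one on which constant signed weights fail to steer in the plane. With at least four vertices, $N+2$ edges always suffice in $\R^3$. Suitably placed, $N+1$ edges suffice in $\R^d$ whenever $N\ge4d+3$. Rings of every length realize almost all affine combinations of the initial velocities once their macro-vertices have size at least four, and four cannot be lowered.

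We have not classified the non-ring digraphs with exactly $N+1$ edges that steer in $\R^3$, and we do not claim that the number $26$ is optimal. Bounds on the weights and on the transients, which an implementation with limited thrust would require, also remain to be found.

\begin{thebibliography}{99}
\bibitem{SG} A. Sinha and D. Ghose, ``Generalization of linear cyclic pursuit with application to rendezvous of multiple autonomous agents,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 11, pp. 1819--1824, 2006.
\bibitem{DSW} S. De, S. R. Sahoo, and P. Wahi, ``A rendezvous strategy with $\R^2$ reachability for kinematic agents,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 1, pp. 369--374, 2021.
\bibitem{MG13} D. Mukherjee and D. Ghose, ``Reachability of agents with double integrator dynamics in cyclic pursuit,'' in \emph{Proc. 52nd IEEE Conf. Decision and Control}, 2013, pp. 5397--5402.
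\bibitem{MG16} D. Mukherjee and D. Ghose, ``Generalized hierarchical cyclic pursuit,'' \emph{Automatica}, vol. 71, pp. 318--323, 2016.
\bibitem{CBB} X. Chen, M.-A. Belabbas, and T. Ba\c{s}ar, ``Consensus with linear objective maps,'' arXiv:1502.01074, 2015.
\bibitem{BVCD} G. Bianchin, M. Vaquero, J. Cort\'es, and E. Dall'Anese, ``$k$-dimensional agreement in multiagent systems,'' arXiv:2208.08999, 2022.
\bibitem{AC} R. Agaev and P. Chebotarev, ``Which digraphs with ring structure are essentially cyclic?'' \emph{Adv. Appl. Math.}, vol. 45, pp. 232--251, 2010.
\bibitem{PCSI} S. E. Parsegov, P. Y. Chebotarev, P. S. Shcherbakov, and F. M. Ib\'a\~nez, ``Hierarchical cyclic pursuit: Algebraic curves containing the Laplacian spectra,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 10, 2023.
\bibitem{DKM} S. A. Dennisselvan, S. R. Kumar, and D. Mukherjee, ``Consensus-based formation of a swarm of quadrotors interacting over ring digraphs,'' arXiv:2512.15225, 2025.
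\bibitem{FF} M. E. Fisher and A. T. Fuller, ``On the stabilization of matrices and the convergence of linear iterative processes,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 54, pp. 417--425, 1958.
\bibitem{SA} H. A. Simon and A. Ando, ``Aggregation of variables in dynamic systems,'' \emph{Econometrica}, vol. 29, pp. 111--138, 1961.
\bibitem{DJOD} J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, ``Spectrally arbitrary patterns,'' \emph{Linear Algebra Appl.}, vol. 308, pp. 121--137, 2000.
\bibitem{YCC} W. Yu, G. Chen, and M. Cao, ``Some necessary and sufficient conditions for second-order consensus in multi-agent dynamical systems,'' \emph{Automatica}, vol. 46, pp. 1089--1095, 2010.
\end{thebibliography}

\end{document}
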